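# The Advantage of Adaptivity in the Query Complexity of Classical and Classical–Quantum Channel Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde showed that, for discriminating two classical or classical–quantum channels, repeating a single input is optimal up to a factor of four in the number of queries. Their result requires the target error probability $\varepsilon$ to be below $p/64$, where $p\le 1/2$ is the smaller prior. We show that no constant factor survives without such a threshold, and we determine what replaces it for classical channels. Write $\varepsilon=p(1-\gamma)$. Over all classical channels with finite alphabets, the largest ratio of parallel to adaptive query complexity is
$$\Theta\Big(\sqrt{\ln\big(e+(1-2p)/\gamma\big)}\Big),$$
with universal constants, for all $0<\varepsilon<p\le1/2$. Independent and identically distributed inputs achieve the upper bound. If a single input must be repeated, the largest ratio over classical channels and priors is $\Theta(\gamma^{-1/2})$. Quantum outputs make adaptivity exponentially more valuable: for finite-dimensional classical–quantum channels and any fixed $p<1/2$, the largest ratio of parallel to adaptive query complexity lies between $\Omega(\gamma^{-1/84})$ and $O(1/\gamma)$.

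## I. Introduction

In binary channel discrimination, a distinguisher queries a channel known to be one of two candidates and must say which one it is. A basic question is whether it helps to choose each input in light of earlier outputs. For channels with classical inputs, the asymptotic answer is no. Hayashi showed that adaptivity does not improve the standard error exponents of classical channels [1], and corresponding results hold for classical–quantum channels [2, 3].

With finitely many queries, adaptivity can strictly lower the error probability, even for classical channels [4]. The same effect arises in differential privacy, where Dong, Durfee, and Rogers showed that adaptively chosen exponential mechanisms can leak strictly more than mechanisms chosen in advance [5]. Ref. [6] bounds the loss in type II error rate when an adaptive strategy for quantum channels is converted to a parallel one. These results do not determine the largest factor by which adaptivity can reduce the number of queries.

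Nuradha and Wilde [7], building on sample complexity results for distributions and states [8–10], bounded this factor at small error. If the smaller prior is $p$ and the target error is $\varepsilon<p/64$, then for classical and classical–quantum channels the factor is at most four, and repeating one input suffices. The remaining range includes the *weak detection* regime, in which $\varepsilon$ is close to the trivial error $p$. Pensia, Jog, and Loh [8] found that sample complexity behaves differently there, even for two fixed distributions.

In this work, we ask how far the factor-of-four theorem extends beyond its threshold.

**Contributions:** Let $\varepsilon=p(1-\gamma)$. All alphabets and dimensions are finite, but they may grow as $\gamma\to0$.

First, we determine the largest advantage of adaptive over parallel strategies for classical channels, up to universal constants and for all priors and errors (Theorem 3). For each fixed $p<1/2$, it grows as $\sqrt{\ln(1/\gamma)}$. To our knowledge, no unbounded separation in query complexity was previously known for two classical channels. The separating strategy makes only two queries. The harder half of the theorem is that longer adaptive strategies cannot give a larger separation.

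Second, we show that repeating one input, the strategy used in [7], loses a factor $\Theta(\gamma^{-1/2})$ in the worst case over classical channels and priors (Theorem 5).

Third, we separate classical from classical–quantum channels, which obey the same bound below the threshold. For each fixed $p<1/2$, there are classical–quantum channels for which two adaptive queries suffice, while parallel strategies need a number polynomial in $1/\gamma$ (Theorem 6). Polynomial growth is the most possible, although we do not determine the exponent.

## II. Preliminaries and Notations

### A. Setup

Let $\mathcal N$ and $\mathcal M$ be distinct classical–quantum channels. They measure their input in a fixed basis and, on outcome $x$, output the states $\omega_x$ and $\nu_x$, respectively. The channels are *classical* if all these states are diagonal in one basis. We then write them as distributions $P_x$ and $Q_x$.

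The priors of $\mathcal N$ and $\mathcal M$ are $p\in(0,1/2]$ and $q=1-p$, and the target error is $\varepsilon\in(0,p)$. With $(\cdot)_+$ denoting the positive part, set
$$\gamma:=1-\frac{\varepsilon}{p},\qquad \Gamma:=\frac qp,\qquad L:=\ln\Gamma,\qquad \theta:=\min\{1,L\},\qquad \phi(s):=(1-e^{L-s})_+ .$$
The bounds $(q-p)/q\le L\le (q-p)/p$ give $q-p\le\theta\le4(q-p)$.

A *test* is a query strategy followed by a decision to accept (guess $\mathcal N$) or reject. Let $\alpha$ and $\beta$ be its acceptance probabilities under $\mathcal N$ and $\mathcal M$. We call $\alpha-\Gamma\beta$ its *gain* and $w=\ln(\alpha/\beta)$ its *strength*. A positive gain equals $\alpha\phi(w)$. The error probability is $p(1-\alpha)+q\beta$, so it is at most $\varepsilon$ exactly when the gain is at least $\gamma$.

We consider four classes of strategies, each ending with an arbitrary joint measurement.

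1. An *adaptive* strategy applies arbitrary channels, with quantum memory, between queries.
2. A *parallel* strategy prepares one joint state of all inputs and a reference system.
3. A *product* strategy uses an input of the form $\rho_{RA}^{\otimes n}$. This includes drawing the inputs independently from one distribution and recording them.
4. A *fixed-input* strategy uses the same letter $x$ in every query.

For classical–quantum channels, a parallel strategy produces a mixture over input strings, with reference states that do not depend on the hypothesis. By convexity, the optimal parallel gain is
$$\max_{x_1,\dots,x_n}\operatorname{Tr}\big(\omega_{x_1}\otimes\cdots\otimes\omega_{x_n}-\Gamma\,\nu_{x_1}\otimes\cdots\otimes\nu_{x_n}\big)_+ .\tag{1}$$

For classical channels, the distinguisher's state conditioned on all earlier input and output letters is the same under both hypotheses. An adaptive strategy is therefore equivalent to a randomized classical one, and its randomness can be fixed without lowering the gain.

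### B. Repeating a Test

Independent repetition followed by classical postprocessing preserves each of the four classes.

**Lemma 1 (Repetition).** *Consider a test with $\alpha>0$ and strength $w\ge0$.*

*(a) With $r$ runs, one obtains acceptance probabilities $\alpha^r$ and $\beta^r$.*

*(b) With $2m$ runs, one obtains a test with $\alpha'=\min\{m\alpha/2,1/8\}$ and strength at least $w$.*

*(c) If the gain is positive, then $r$ runs give gain at least $1-8\alpha/(r(\alpha-\beta)^2)$.*

*(d) If $\gamma\le63/64$ and the gain is at least $c\gamma$, where $c>0$, then a number of runs depending only on $c$ gives gain at least $\gamma$.*

*Proof.* For (a), accept if all runs accept.

For (b), note that discarding an acceptance with a fixed probability lowers $\alpha$ and preserves $w$. We call this *thinning*. After thinning, we may assume $\alpha\le1/(4m)$.

Divide the runs into two groups of size $m$. With probability $1/2$, accept if the first group contains an acceptance. Otherwise, accept if both groups do. An acceptance probability $t$ becomes
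$$F(t)=\tfrac12\big(2-3(1-t)^m+(1-t)^{2m}\big).$$
We have $F(0)=0$, $F'(0)=m/2$, and
$$F''(t)=\tfrac m2(1-t)^{m-2}\big(2(2m-1)(1-t)^m-3(m-1)\big).$$
This is nonnegative for $t\le1/(4m)$, where $(1-t)^m\ge3/4$. Hence $F(\alpha)\ge m\alpha/2$ and $F(\beta)/F(\alpha)\le\beta/\alpha$. Thinning once more proves (b).

For (c), accept if at least $r(\alpha+\beta)/2$ runs accept. Apply Chebyshev's inequality under each hypothesis and use $\Gamma\beta\le\alpha$.

For (d), we first double any gain $g\in(0,1/32]$ with a constant number of runs. If $\alpha\le1/16$, use (b) with $m=4$. Otherwise, use (a) with $r=32$ and then (b), obtaining $\alpha'=1/8$ and strength at least $32w$. Since $\Gamma\ge1$ and $\phi(w)\ge g$, the new gain is at least
$$\tfrac18\phi(32w)\ge\tfrac18\big(1-(1-g)^{32}\big)\ge2g.$$
Double the gain until it reaches $\gamma$ or exceeds $1/32$. In the latter case, (c) raises it to $63/64$ with a constant number of runs. ∎

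## III. Problem Statement

**Definition 2 (Query Complexities).** Let $n^*$, $n_\parallel$, $n_\otimes$, and $n_{\mathrm{fix}}$ be the least numbers of queries with which an adaptive, parallel, product, or fixed-input test, respectively, has error probability at most $\varepsilon$.

These numbers are finite and satisfy $n^*\le n_\parallel\le n_\otimes\le n_{\mathrm{fix}}$. The prior-dependent characterization in [7] gives, for all classical–quantum channels,
$$n_{\mathrm{fix}}\le4n^*\qquad\text{if }\varepsilon<p/64,\text{ that is, if }\gamma>63/64.\tag{2}$$
We seek the largest possible ratios between these quantities when $\varepsilon$ is unrestricted.

**Remark 1 (Differential Privacy).** A test has gain greater than $\gamma$ exactly when it violates $\alpha\le e^L\beta+\gamma$. This is the inequality defining $(L,\gamma)$-differential privacy for an ordered pair of databases, with the input letters indexing mechanisms. Our problem thus compares how many adaptively and non-adaptively chosen mechanisms are needed to exhaust a privacy guarantee. In that setting, very small $\gamma$ is the usual regime.

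## IV. The Advantage of Adaptive Strategies

### A. Classical Channels

**Theorem 3 (Adaptive versus Parallel Strategies).** *There are universal constants $c,C>0$ such that the following hold for all $0<\varepsilon<p\le1/2$, with*
$$G:=\sqrt{\ln\Big(e+\frac{q-p}{\gamma}\Big)}.$$

*(a) Every pair of distinct classical channels satisfies $n_\parallel\le n_\otimes\le C\,G\,n^*$.*

*(b) Some pair of classical channels satisfies $n_\parallel\ge c\,G\,n^*$.*

Our classical and quantum examples share one mechanism. Input $0$ occasionally returns one of $M$ labels, together with evidence for $\mathcal N$ that is too weak to overcome the prior. Each label has a matching input that occasionally supplies the missing evidence. An adaptive strategy always chooses the matching input. A parallel strategy with $N$ queries has about $N^2$ pairs of outputs, but each pair is worth only about $1/M$ as much.

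**Lemma 4 (Two-Query Separation).** *Let $p<1/2$, $M\in\mathbb N$, $\xi\in(0,1]$, and $\gamma\le\theta\xi^6$. Put*
$$a:=\sqrt{\gamma/(\theta M)},\qquad b:=a/\xi .$$
*For $x\in\{0,\dots,M\}$, let*
$$\omega_x=\Omega_x\oplus(1-\operatorname{Tr}\Omega_x),\qquad \nu_x=\Sigma_x\oplus(1-\operatorname{Tr}\Sigma_x),$$
*where $\Omega_x,\Sigma_x\ge0$ and the last summand is an erasure symbol. Let $\Omega_0=\bigoplus_{u=1}^M\Omega_{0,u}$ and $\Sigma_0=\bigoplus_{u=1}^M\Sigma_{0,u}$. Suppose that the following hold for every $x\ge1$.*

1. *$\operatorname{Tr}\Sigma_0\le\operatorname{Tr}\Omega_0\le a$ and $\operatorname{Tr}\Sigma_x\le\operatorname{Tr}\Omega_x\le b$.*
2. *$\Omega_0\le\Gamma\Sigma_0$ and $\Omega_x\le\sqrt\Gamma\,\Sigma_x$.*
3. *The numbers $E_{ux}:=\operatorname{Tr}(\Omega_{0,u}\otimes\Omega_x-\Gamma\Sigma_{0,u}\otimes\Sigma_x)_+$ satisfy $E_{xx}=\theta a^2$ and $\sum_uE_{ux}\le5\theta a^2$.*

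*Then $n^*\le2$ and $n_\parallel\ge\sqrt{M/3}$.*

*Proof.* The assumption on $\gamma$ gives $a\le b\le1$ and $\sqrt M\,b^3\le a^2$.

The adaptive test queries $0$, reads the label $u$, queries $u$, and performs the optimal measurement. It rejects on an erasure. Its gain is $\sum_uE_{uu}=\gamma$.

Now fix a string of $N\le\sqrt M$ inputs. The operator in (1) is block diagonal, with one block for each set $I$ of unerased positions. By condition 1, erasures are at least as likely under $\mathcal M$ as under $\mathcal N$. Thus block $I$ contributes at most $c_I\operatorname{Tr}(\Omega_I-\Gamma\Sigma_I)_+$. Here $\Omega_I$ and $\Sigma_I$ are the tensor products over $I$, and $c_I\le1$ is the probability under $\mathcal N$ that the other positions are erased.

By condition 2, this contribution vanishes if $|I|\le1$, or if $I$ consists of two positions with nonzero inputs. For $|I|=j\ge2$, condition 2 also gives
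$$\Omega_I-\Gamma\Sigma_I\le(1-\Gamma^{1-j})\Omega_I\le(j-1)\theta\,\Omega_I .$$
So two positions with input $0$ contribute at most $\theta a^2$. A pair with one zero and one nonzero input contributes at most $5\theta a^2$, by condition 3.

For $j\ge3$, we have $j-1\le2\binom j3$. The blocks with $j\ge3$ therefore contribute in total at most $2\theta$ times the expected number of unerased triples under $\mathcal N$. Altogether, the gain is at most
$$5\theta a^2\binom N2+2\theta b^3\binom N3\le3\theta a^2N^2=\frac{3N^2}{M}\gamma .$$
This is less than $\gamma$ when $N<\sqrt{M/3}$. ∎

*Proof of Theorem 3.* Part (a) is proved in Appendix A.

For (b), if $\theta/\gamma<2^{36}$, then $G$ is bounded and any pair will do. Otherwise, set
$$M=\Big\lfloor\tfrac1{36}\log_2(\theta/\gamma)\Big\rfloor,\qquad \delta=\frac L{10M},\qquad \xi=\frac{2^{-M}(1-e^{-\delta})}{\theta}.$$
Since $\theta/(20M)\le1-e^{-\delta}\le\theta$, we have $2^{-6M}\le\xi\le1$, and hence $\gamma\le\theta\xi^6$.

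In Lemma 4, choose the one-dimensional blocks
$$\Omega_{0,u}=a2^{-u},\qquad \Sigma_{0,u}=\Omega_{0,u}\,e^{-2L/3-u\delta},$$
$$\Omega_x=b2^{x-M},\qquad \Sigma_x=\Omega_x\,e^{-L/3+(x-1)\delta}.$$
The log-likelihood ratios lie in $[0,L]$ for input $0$ and in $[0,L/2]$ for the other inputs, so conditions 1 and 2 hold. Moreover,
$$E_{ux}=ab\,2^{x-u-M}\big(1-e^{-(u-x+1)\delta}\big)_+ .$$
Hence $E_{xx}=\theta ab\xi=\theta a^2$ and
$$\sum_uE_{ux}\le\theta a^2\sum_{j\ge0}(j+1)2^{-j}=4\theta a^2.$$
The lemma gives $n_\parallel/n^*\ge\frac12\sqrt{M/3}=\Omega(G)$. ∎

### B. Fixed-Input Strategies

The product strategy in Theorem 3 draws its inputs at random. Repeating one input can cost much more.

**Theorem 5 (Adaptive versus Fixed-Input Strategies).**

*(a) There is a universal constant $C$ such that $n_{\mathrm{fix}}\le C\gamma^{-1/2}n^*$ for all distinct classical channels and all $0<\varepsilon<p\le1/2$.*

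*(b) For every $\gamma\in(0,1/2]$, there are a prior $p$, depending on $\gamma$, and classical channels with two inputs and two outputs such that $n_\parallel\le2$ and $n_{\mathrm{fix}}\ge(2\gamma)^{-1/2}$.*

*Proof.* Part (a) is proved in Appendix B. For (b), choose $p$ so that $\Gamma=3^{1/\sqrt\gamma}$. Specify the probabilities of output $1$ by
$$P_0(1)=2\gamma,\qquad Q_0(1)=2\gamma/\Gamma,\qquad P_1(1)=3/4,\qquad Q_1(1)=1/4.$$
Querying both inputs and accepting on two ones gives gain $\gamma$.

If input $0$ is repeated $N$ times, the likelihood ratio exceeds $\Gamma$ only when at least two ones occur. The gain is then at most $\binom N2(2\gamma)^2$, which forces $N\ge(2\gamma)^{-1/2}$. If input $1$ is repeated, a positive gain requires $3^N>\Gamma$, that is, $N>\gamma^{-1/2}$. ∎

### C. Classical–Quantum Channels

Classical evidence is ordered by its likelihood ratio, so an input that completes one label also completes every stronger label. The example for Theorem 3 compensates with probabilities ranging over a factor of $2^M$. Noncommuting outputs have no such order, and they allow $M$ matching pairs at a cost polynomial in $M$.

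**Theorem 6 (Classical–Quantum Channels).**

*(a) There is a universal constant $C$ such that, for all distinct classical–quantum channels and all $0<\varepsilon<p\le1/2$,*
$$n_{\mathrm{fix}}\le\frac{C\,n^*}{\gamma\max\{\gamma,q-p\}}.$$

*(b) For every $p<1/2$ there is $c_p>0$ such that, for every $\varepsilon\in(0,p)$, some pair of classical–quantum channels satisfies*
$$n^*\le2,\qquad n_\parallel\ge c_p\,\gamma^{-1/84}.$$

Part (a) is included for comparison. It combines (2) with an amplification bound that appears, for distributions, in [8, Theorem 2.9].

*Proof.* For (a), by (2) we may assume $\varepsilon\ge p/64$. A test with gain at least $\gamma$ has $\alpha-\beta\ge\gamma$ and $(\alpha-\beta)/\alpha\ge\max\{\gamma,q-p\}$. By Lemma 1(c), $O(1/(\gamma\max\{\gamma,q-p\}))$ runs reduce its error to $p/128$. Now apply (2) at that error.

For (b), fix $M\in\mathbb N$ and set
$$h=\frac\theta{10},\qquad v_u=\frac{hu}M,\qquad \Delta=\frac{h^2}{6M^2},\qquad \sigma=\operatorname{diag}(1,\Delta^2).$$
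For $u,x\in\{1,\dots,M\}$, define the unnormalized qubit vectors
$$\psi_u=(\sqrt{A_0},\,\Delta\sqrt{A_1}),\qquad (A_0,A_1)=(1+\Delta)\Gamma^{2/3}e^{-v_u}\,(1-h,\ v_u),$$
$$\chi_x=(\sqrt{B_0},\,\Delta\sqrt{B_1}),\qquad (B_0,B_1)=\frac{\Gamma^{1/3}e^{v_x}}{1-h}\,(1-h,\ h-v_x).$$
Using $h\le1/10$ and $1+\Delta\le e^h\le(1-h)^{-1}\le\Gamma^{1/9}$, we obtain
$$A_0,B_0\ge1+\Delta^2,\qquad A_0+A_1\le\Gamma,\qquad B_0+B_1\le\sqrt\Gamma,\qquad A_1B_1\le\Gamma.\tag{3}$$

With $d=v_u-v_x$, direct multiplication gives
$$F_{ux}:=A_0B_0+A_0B_1+A_1B_0=\Gamma(1+\Delta)(1+d)e^{-d}.$$
Since $(1+d)e^{-d}\le1-d^2/3$ for $|d|\le1/10$, and $d^2/3=2\Delta(u-x)^2$, it follows that
$$F_{xx}=\Gamma(1+\Delta),\qquad F_{ux}\le\Gamma\big(1-\Delta(u-x)^2\big)\quad(u\ne x).\tag{4}$$

The operator $|\psi_u\rangle\langle\psi_u|\otimes|\chi_x\rangle\langle\chi_x|-\Gamma\sigma\otimes\sigma$ has at most one positive eigenvalue. Write this eigenvalue as $\Gamma\Delta^2t_{ux}$, with $t_{ux}=0$ if there is none.

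For $S>0$, a number $\lambda>0$ is an eigenvalue of $|v\rangle\langle v|-S$ exactly when $\langle v|(\lambda+S)^{-1}|v\rangle=1$. Thus $t_{ux}$ is the positive solution, if one exists, of
$$\frac{A_0B_0}{1+\Delta^2t}+\frac{A_0B_1+A_1B_0}{1+t}+\frac{\Delta^2A_1B_1}{\Delta^2+t}=\Gamma.$$
The left side decreases to zero. It lies between $F_{ux}/(1+t)$ and $F_{ux}+\Gamma\Delta^2/t$. By (4),
$$t_{xx}\ge\Delta,\qquad t_{ux}\le\frac{\Delta}{(u-x)^2}\quad(u\ne x).\tag{5}$$

Put $\xi=\Delta^3/(M\Gamma)$, suppose that $\gamma\le\theta\xi^6$, and take $a,b$ as in Lemma 4. With $b_x=b\theta\Delta/t_{xx}\le b$, choose
$$\Omega_{0,u}=\frac a{M\Gamma}|\psi_u\rangle\langle\psi_u|,\qquad \Sigma_{0,u}=\frac a{M\Gamma}\sigma,\qquad \Omega_x=\frac{b_x}\Gamma|\chi_x\rangle\langle\chi_x|,\qquad \Sigma_x=\frac{b_x}\Gamma\sigma .$$
Conditions 1 and 2 follow from (3) and $|v\rangle\langle v|\le\langle v|\sigma^{-1}|v\rangle\,\sigma$. Also $E_{ux}=\theta a^2t_{ux}/t_{xx}$, so condition 3 follows from (5) and $1+\pi^2/3<5$.

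Finally, $\theta\xi^6=c_p'M^{-42}$, where $c_p'>0$ depends only on $p$. If $\gamma\le c_p'$, take $M=\lfloor(c_p'/\gamma)^{1/42}\rfloor$ and apply Lemma 4. For larger $\gamma$, a pair with orthogonal outputs satisfies the claim once $c_p$ is small enough. ∎

**Remark 2 (Quantum Memory).** The two-query strategy stores one qubit, and quantum storage is necessary for the polynomial separation. Suppose that a strategy applies a finite-outcome measurement to each output before its next query and keeps only classical data. It is then a strategy for classical channels whose inputs are pairs of a letter and a measurement. By Theorem 3(a), it needs $\Omega(\gamma^{-1/84}/\sqrt{\ln(e/\gamma)})$ queries on the channels of Theorem 6(b), for fixed $p$.

## V. Conclusion

The constant-factor optimality of non-adaptive strategies proved in [7] fails in the weak detection regime for every unequal prior. For classical channels, we determined the worst-case loss up to universal constants, which we have not tried to optimize. For classical–quantum channels and a fixed unequal prior, the worst-case loss is polynomial in $1/\gamma$.

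Two questions remain open. One is the exact exponent for classical–quantum channels, which we have only placed between $1/84$ and $1$. The other is the worst-case loss of fixed-input strategies at a fixed prior, since the prior in Theorem 5(b) depends on $\gamma$.

## References

[1] M. Hayashi, Discrimination of two channels by adaptive methods and its application to quantum system, IEEE Trans. Inf. Theory 55, 3807 (2009).

[2] M. M. Wilde, M. Berta, C. Hirche, and E. Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, Lett. Math. Phys. 110, 2277 (2020).

[3] F. Salek, M. Hayashi, and A. Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, arXiv:2011.06569.

[4] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, Adaptive versus non-adaptive strategies for quantum channel discrimination, arXiv:0909.0256.

[5] J. Dong, D. Durfee, and R. Rogers, Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity, arXiv:1909.13830.

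[6] B. Bergh, N. Datta, R. Salzmann, and M. M. Wilde, Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime, arXiv:2206.08350.

[7] T. Nuradha and M. M. Wilde, Query complexity of classical and quantum channel discrimination, arXiv:2504.12989.

[8] A. Pensia, V. Jog, and P.-L. Loh, The sample complexity of simple binary hypothesis testing, arXiv:2403.16981v1.

[9] H. Kazemi, A. Pensia, and V. Jog, The sample complexity of distributed simple binary hypothesis testing under information constraints, Conference on Learning Theory (2025).

[10] H.-C. Cheng, N. Datta, N. Liu, T. Nuradha, R. Salzmann, and M. M. Wilde, An invitation to the sample complexity of quantum hypothesis testing, arXiv:2403.17868.

[11] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Math. 52, 159 (1974).

[12] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer (2002).

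## Appendix A: Proof of Theorem 3(a)

We cut an adaptive run into pieces at successive passage times of its log-likelihood ratio, in the spirit of [11]. Non-adaptive blocks of queries can imitate each piece (Lemmas 7 and 8). We then remove the dependence between pieces (Lemma 9). This last step produces the square root.

By (2), assume $\gamma\le63/64$. Let $n=n^*$. Mix every $P_x$ and $Q_x$ with a small amount of the uniform distribution, so that the adaptive $n$-query test still has gain at least $3\gamma/4$. It suffices to find, for these perturbed channels, a product test with $O(Gn)$ queries and gain $\Omega(\gamma)$, with universal constants. Lemma 1(d) then raises the gain to $\gamma$. The perturbation can be removed because the optimal gain for a fixed number of queries is continuous in the channels.

We may thus assume that all $P_x(y)$ and $Q_x(y)$ are positive. Probabilities and expectations below are taken under $\mathcal N$, and $\mathbb E_x$ refers to one query with input $x$. The log-likelihood ratio of a query is $Z=\ln(P_x(y)/Q_x(y))$, and $S_i=Z_1+\dots+Z_i$. We extend strategies arbitrarily beyond their last query.

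If an experiment has log-likelihood ratio $R$, the Neyman–Pearson lemma gives, for all real $s$,
$$\mathbb E\,\phi(s+R)=\max\big(\alpha-e^{L-s}\beta\big),\tag{A1}$$
where the maximum is over decision rules. In particular, $\mathbb E\phi(S_n)\ge3\gamma/4$. We also use the elementary bounds
$$\phi(s)\le\min\{1,s_+\},\qquad \phi(s+z)\le\phi(s)+1-e^{-z}\quad(z\ge0).\tag{A2}$$

### 1. Passage times and non-adaptive blocks

Let $w_m$ be the largest strength of a fixed-input test with $m$ queries and $\alpha=1/2$. It is finite, positive, and nondecreasing in $m$.

**Lemma 7 (First Passage).** *For every adaptive strategy and all $j,m\in\mathbb N$,*
$$\Pr\Big[\max_{i\le j}S_i>32w_m\Big]\le\frac{32j}{m}.$$

*Proof.* Let $W=32w_m$, and let $\tau$ be the first time that $S_i>W$, capped at $j$. Put $\zeta_x(s)=\mathbb E_xe^{-sZ}$. If $s$ is imaginary or lies in $[0,1]$, then $\mathbb E|e^{-sS_i}|\le1$. Telescoping and conditioning on the past therefore give
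$$|1-\mathbb Ee^{-sS_\tau}|\le j\max_x|1-\zeta_x(s)|.\tag{A3}$$

*Case $W\le2$.* Take a fixed-input test with at most $m$ queries. Mix it equally with the test that ignores its data and accepts with probability $1-\alpha$. The acceptance probabilities become $1/2$ and $(1-\alpha+\beta)/2$, so $\alpha-\beta\le1-e^{-w_m}\le w_m$. Thus, for a fixed input and $i\le m$, the total variation distance is at most $w_m$, and $\mathbb E|1-e^{-S_i}|\le2w_m$.

For imaginary $s$ with $|s|\le2/W$ and real $z$,
$$|1-e^{-sz}|\le\frac4W\min\{1,|z|\}\le\frac8W|1-e^{-z}|.$$
Hence $|1-\zeta_x(s)^i|\le1/2$ for $0\le i\le m$. In the identity $1-\zeta^m=(1-\zeta)\sum_{i<m}\zeta^i$, the sum then has modulus at least $m/2$. So $|1-\zeta_x(s)|\le1/m$.

Average (A3) over these $s$, as in the standard tail estimate by characteristic functions [12]. This gives
$$\mathbb E\Big[1-\frac{\sin(2S_\tau/W)}{2S_\tau/W}\Big]\le\frac jm .$$
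The integrand is nonnegative, and it is at least $1/2$ when $S_\tau>W$.

*Case $W>2$.* For every fixed input, $\Pr[S_m>w_m]<1/2$, since otherwise thinning this event would contradict the definition of $w_m$. With $s=1/W$, we obtain
$$1\ge\zeta_x(s)^m\ge\tfrac12e^{-1/32}\ge e^{-1},$$
and so $|1-\zeta_x(s)|\le1/m$.

The function $1-e^{-sz}-s(1-e^{-z})$ is nonnegative, and it exceeds $1/8$ for $z>W$. By (A3) and $\mathbb Ee^{-S_\tau}=1$, its expectation at $z=S_\tau$ is at most $j/m$. ∎

For an input distribution $\pi$, let $\bar P_\pi$ be the law of $Z$ when the input is drawn from $\pi$. Let $\mathcal K_m$ be the set of measures $\mu$ on the positive values of $Z$ that have total mass at most one and satisfy $\mu\le m\bar P_\pi$ for some $\pi$. This set is compact.

**Lemma 8 (Blocks).** *For each $m\in\mathbb N$, the following hold.*

*(a) There is a fixed-input experiment with $m$ queries whose log-likelihood ratio $R$ satisfies*
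$$\mathbb E\phi(s+R)\ge\tfrac12\phi(s+w_m)\quad\text{for all real }s.$$

*(b) For each $\mu\in\mathcal K_m$, there is a product experiment with $2m$ queries whose log-likelihood ratio $R$ satisfies*
$$\mathbb E\phi(s+R)\ge\tfrac19\int\phi(s+z)\,\mu(dz)\quad\text{for all real }s.$$

*Proof.* Part (a) follows from (A1) and the definition of $w_m$.

For (b), draw the inputs from a distribution $\pi$ with $\mu\le m\bar P_\pi$. First let $s\le L$. On one query with $Z=z>L-s$, accept with probability $\mu(\{z\})/(4m\bar P_\pi(\{z\}))$, and reject otherwise. This test has $\beta\le\alpha\le1/(4m)$ and
$$\alpha-e^{L-s}\beta=\frac1{4m}\int\phi(s+z)\,\mu(dz).$$
Lemma 1(b) and (A1) give the claim with $1/8$ in place of $1/9$.

For $s>L$, (A2) and the case $s=L$ give
$$\int\phi(s+z)\,\mu(dz)\le\phi(s)+8\,\mathbb E\phi(L+R)\le9\,\mathbb E\phi(s+R).$$
The last step uses $\mathbb E\phi(s+R)\ge\phi(s)$, which follows from (A1) by always accepting. ∎

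### 2. A decoupling inequality

Let $\mathcal K$ be a nonempty compact set of subprobability measures on a finite subset of $\mathbb R$. On nondecreasing functions $g:\mathbb R\to[0,1]$, define
$$\mu g(s)=\int g(s+z)\,\mu(dz),\qquad Tg(s)=\max_{\mu\in\mathcal K}\mu g(s),\qquad U_rg(s)=\max_{\mu_1,\dots,\mu_r\in\mathcal K}\mu_1\cdots\mu_rg(s).$$
These operators preserve this class of functions and the pointwise order. The numbers $T^kf(0)$ and $U_kf(0)$ are the best adaptive and non-adaptive values of $k$ steps with payoff $f$. Both $T^0$ and $U_0$ are the identity.

**Lemma 9 (Decoupling).** *Let $f:\mathbb R\to[0,1]$ be nondecreasing, let $\eta>0$, and let $J\in\mathbb N$ satisfy $2^{-J}\le\eta/32$. For every integer $k\ge0$,*
$$T^kf(0)\ge(6J)^{k/2}\eta\quad\Longrightarrow\quad U_kf(0)\ge\eta .$$

*Proof.* The cases $k\le1$ are immediate, so let $k\ge2$.

For a nondecreasing $g$, call the sets $\{2^{-l-1}<g\le2^{-l}\}$, $0\le l<J$, its *levels*. If $\lambda$ is a finitely supported subprobability measure and $\int g\,d\lambda\ge\eta$, then some $t$ satisfies
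$$\lambda[t,\infty)\,g(t)\ge\frac1{4J}\int g\,d\lambda.\tag{A4}$$
Indeed, some level carries at least a $1/(2J)$ fraction of the integral, and we take $t$ to be its smallest support point.

We work with expressions
$$V=\lambda T^iU_rf(0),\tag{A5}$$
where $\lambda$ is a convolution of $k-i-r$ members of $\mathcal K$. Since $T=U_1$, the number $T^kf(0)$ has this form with $i=k-2$ and $r=1$. We prove three claims, each assuming $V\ge\eta$.

*Claim 1: If $i\ge2$, there is an expression (A5) with $i-2$ in place of $i$ and value at least $V/(4J)$.*

Define
$$h(z)=\max_{\mu\in\mathcal K}\mu[z,\infty),\qquad Hg(s)=\sup_{z\in\mathbb R}h(z)g(s+z).$$
Moving a supremum inside an integral gives $H\mu g\le\mu Hg$, and hence $HTg\le THg$. Monotonicity of $\mu_1\cdots\mu_rf$ gives $HU_rf\le U_{r+1}f$.

Let $g=T^{i-1}U_rf$. For each $s$, choose $\mu_s$ attaining $Tg(s)$. Let $\lambda'$ be the image of $\lambda(ds)\mu_s(dz)$ under $(s,z)\mapsto s+z$. Then $V=\int g\,d\lambda'$. Choose $t$ by applying (A4) to $\lambda'$.

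Next choose $\mu\in\mathcal K$ so that $g'=\mu T^{i-2}U_rf$ satisfies $g'(t)=g(t)$. Then
$$\frac V{4J}\le\int h(t-s)\,g'(t)\,\lambda(ds)\le\lambda Hg'(0)\le\lambda\mu T^{i-2}U_{r+1}f(0).$$

*Claim 2: If $i=0$, then $U_kf(0)\ge V/(4J)$.*

Apply (A4) to $g=U_rf$, and follow $\lambda$ by the $r$ measures attaining $U_rf(t)$.

*Claim 3: If $i=1$, then $U_kf(0)\ge V/(6J)^{3/2}$.*

Write $g=U_rf$ and $u=U_kf(0)$. Index by $a$ the levels of $Tg$ that meet the support of $\lambda$. Let $\lambda_a$ be the mass of level $a$, let $t_a$ be its smallest support point, and let $\mu_a$ attain $Tg(t_a)$.

Consider the finite set of all points $t_a+z$ with $z$ in the support of $\mu_a$. Index by $l$ the levels of $g$ that meet this set, and let $s_l$ be the smallest of its points in level $l$. Put
$$c_{al}=\lambda_a\,g(s_l),\qquad y_{al}=\mu_a\{z:t_a+z\text{ is in level }l\},\qquad z_{al}=s_l-t_a .$$
Rounding down within levels twice gives
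$$V\le3\cdot2^{-J}+4\sum_{a,l}c_{al}y_{al}.$$
Since $\sum c_{al}\le2$, discarding the pairs with $y_{al}<2^{-J}$ lowers the sum by at most $2\cdot2^{-J}$. Number the remaining pairs $j=1,2,\dots$ so that $z_j$ is nonincreasing, and let $Y_j=y_1+\dots+y_j$. As $2^{-J}\le V/32$,
$$\sum_jc_jy_j\ge V/8.\tag{A6}$$

For any pair $(a,l')$, consider the non-adaptive choice consisting of $\lambda$, then $\mu_a$, then the measures attaining $U_rf(s_{l'})$. By monotonicity,
$$u\ge\sum_{a'}c_{a'l'}\,\mu_a[z_{a'l'},\infty)\ge\sum_{a'}c_{a'l'}\sum_{l:\ z_{al}\ge z_{a'l'}}y_{al}.$$
Keeping a single term gives $c_jy_j\le u$ for every $j$. Summing over the at most $J^2$ pairs $(a,l')$ gives $\sum_jc_jY_j\le J^2u$.

Also $2^{-J}\le Y_j\le J$, and $y_j/Y_j\le\ln(Y_j/Y_{j-1})$ for $j\ge2$. Therefore
$$\sum_j\frac{y_j}{Y_j}\le1+\ln(J2^J)\le2J.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_jc_jy_j\Big)^2\le\Big(\sum_jc_jY_j\Big)\Big(\sum_jc_jy_j\frac{y_j}{Y_j}\Big)\le2J^3u^2 .$$
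Together with (A6) and $8\sqrt2<6^{3/2}$, this proves Claim 3.

To finish, start from $i=k-2$ and apply Claim 1 until $i\le1$. The bound $V\ge(6J)^{1+i/2}\eta$ holds initially and is preserved at each step. Claim 2 or Claim 3 then gives the result. ∎

### 3. Completion of the proof

Set
$$\ell=L+\gamma/8,\qquad \bar\ell=\min\{1,\ell\},\qquad \eta=\frac\gamma{300\bar\ell},\qquad J=\Big\lceil\log_2\frac{32}\eta\Big\rceil,$$
$$B=18\cdot2^{32},\qquad D=\big\lceil2048B\sqrt{6J}\big\rceil,\qquad N=Dn.$$
Since $\bar\ell\le4(q-p)+\gamma/8$, we have $D=O(G)$. Note also that
$$\gamma/16\le\phi(\ell)\le\gamma/8.\tag{A7}$$

**Step 1: Two cases in which one input suffices.** If $w_N\ge\ell$, the test defining $w_N$ has gain at least $\gamma/32$, and we are done. So assume $w_N<\ell$.

Suppose that some $x$ satisfies
$$\mathbb E_x\big[(1-e^{-Z})\mathbf 1\{Z>2\ell\}\big]\ge\frac\gamma{4n}.$$
The test that accepts when $Z>2\ell$ has $\alpha-\beta\ge\gamma/(4n)$ and strength $w>2\ell$. Thus $\phi(w)\ge1-e^{-w/2}\ge(1-e^{-w})/2$, and $\alpha\phi(w)\ge\gamma/(8n)$. Lemma 1(b) with $m=n$, together with (A7), gives gain at least $\gamma/128$, and again we are done.

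Otherwise, (A2) shows that $S'=\sum_{i\le n}Z_i\mathbf 1\{Z_i\le2\ell\}$ satisfies
$$\mathbb E\phi(S')\ge\gamma/2.\tag{A8}$$

**Step 2: Cutting the run.** For $W>0$, let $\tau_0=0$, and let $\tau_j$ be the first $i>\tau_{j-1}$ with $S_i>S_{\tau_{j-1}}+W$. Let $\kappa(W)$ be the number of $j\ge1$ with $\tau_j\le n$. Each $Z_{\tau_j}$ is positive, and
$$S_n\le(\kappa(W)+1)W+\sum_{j=1}^{\kappa(W)}Z_{\tau_j}.\tag{A9}$$
Each $S_{\tau_j}$ is a running maximum. By induction on $j$, decreasing $W$ cannot increase $\tau_j$. Hence $\kappa$ is nonincreasing in $W$.

For $0\le k\le n$, set $m_k=\lceil N/(k+1)\rceil$ and $W_k=32w_{m_k}$. Then $W_k\le32\ell$, and $W_k$ is nonincreasing in $k$. For every run, $k\mapsto\kappa(W_k)$ is a nondecreasing map of $\{0,\dots,n\}$ into itself, so it has a fixed point. The events $\mathcal E_k=\{\kappa(W_k)=k\}$ therefore cover all runs.

On $\mathcal E_k$, removing the increments larger than $2\ell$ from (A9) gives $S'\le34(k+1)\ell$. We also have $S'\le S_n$. Define
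$$f_k(s)=\min\big\{1,\ \phi\big((k+1)W_k+s\big)/\bar\ell\big\}.$$
By (A2) and (A9), on $\mathcal E_k$,
$$\phi(S')\le34(k+1)\,\bar\ell\,f_k\Big(\sum_{j=1}^kZ_{\tau_j}\Big),\tag{A10}$$
where the times $\tau_j$ are those for $W_k$.

**Step 3: Bounding the pieces.** Fix $k\ge1$, and let $T_k$ be the operator $T$ for $\mathcal K=\mathcal K_{m_k}$. Put $d=\lceil n/k\rceil$, so that $d/m_k\le4/D$.

On $\mathcal E_k$, the positive integers $r_j=\lceil(\tau_j-\tau_{j-1})/d\rceil$, $1\le j\le k$, have sum at most $2k$. There are at most $4^k$ such tuples, and each has $\prod_jr_j\le2^k$.

Fix a tuple, and condition on the run up to time $\tau_{j-1}$. Consider the law of $Z_{\tau_j}$ restricted to the event $\tau_j-\tau_{j-1}\le r_jd$. Its total mass is at most $32r_jd/m_k$, by Lemma 7. It is also bounded by $r_jd\,\bar P_\pi$, where $\pi$ is the average of the conditional input distributions over the next $r_jd$ queries. It is therefore $32r_jd/m_k$ times a member of $\mathcal K_{m_k}$.

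Conditioning successively on $j=k,\dots,1$ and summing over tuples gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_k}\,f_k\Big(\sum_{j=1}^kZ_{\tau_j}\Big)\Big]\le\Big(\frac{1024}D\Big)^k\,T_k^kf_k(0).\tag{A11}$$
This also holds for $k=0$.

If $T_k^kf_k(0)<(6J)^{k/2}B^k\eta$ held for every $k$, then (A8), (A10), and (A11) would give
$$\frac\gamma2\le34\,\bar\ell\,\eta\sum_{k\ge0}(k+1)2^{-k}=\frac{136}{300}\gamma,$$
which is false. Applying Lemma 9 with $B^k\eta$ in place of $\eta$, we find $k$ and $\mu_1,\dots,\mu_k\in\mathcal K_{m_k}$ such that
$$\mu_1\cdots\mu_kf_k(0)\ge B^k\eta.\tag{A12}$$

**Step 4: A parallel test.** With $m=m_k$, run $32(k+1)$ independent blocks from Lemma 8(a), and one block from Lemma 8(b) for each $\mu_j$. The total number of queries is $N'\le34(k+1)m_k\le68N$.

Apply Lemma 8 to one block at a time, conditioning on the others. By (A12), the optimal gain of this experiment is at least
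$$2^{-32(k+1)}\,9^{-k}\,\bar\ell\,B^k\eta=2^{k-32}\,\frac{\gamma}{300}.\tag{A13}$$

**Step 5: A product test.** The experiment in Step 4 consists of $k+1$ groups of queries. Group $j$ has $n_j$ inputs drawn independently from a distribution $\pi_j$, and $\sum_jn_j=N'$. Instead, make $16N'$ queries. For each, independently draw a label $j$ with probability $n_j/N'$, draw an input from $\pi_j$, and record both.

With probability at least $2^{-k-1}$, every label $j$ occurs at least $n_j$ times. To see this, take an infinite sequence of labels and inspect a Poisson number of them, with mean $8N'$. The counts are independent Poisson variables with means $8n_j$. By Chebyshev's inequality, each lies in $[n_j,16n_j]$ with probability at least $1/2$. When all do, the inspected labels are among the first $16N'$.

If there are enough labels, apply the test of Step 4 to the first $n_j$ queries with each label $j$. Otherwise, reject. The labels do not depend on the hypothesis, so by (A13) this product test has gain at least $2^{-33}\gamma/300$. It makes $O(Gn)$ queries, as required. ∎

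## Appendix B: Proof of Theorem 5(a)

We use the reductions and notation of Appendix A. It suffices to find a fixed-input test with $O(n/\sqrt\gamma)$ queries and gain $\Omega(\gamma)$.

Let $m=\lceil96n/\sqrt\gamma\rceil$ and $W=32w_m$. If $W\ge\ell/8$, apply Lemma 1(a) with $r=256$ to the test defining $w_m$. The resulting test has constant $\alpha$ and strength at least $\ell$, which suffices by (A7).

Suppose that $W<\ell/8$. Two applications of Lemma 7 give
$$\Pr[\kappa(W)\ge2]\le(32n/m)^2\le\gamma/9 .$$
When $\kappa(W)\le1$, (A9) gives $S_n\le\ell+(\max_{i\le n}Z_i-3\ell/4)_+$. With $t=e^{3\ell/4}$, (A2) and (A7) then imply
$$\frac{3\gamma}4\le\mathbb E\phi(S_n)\le\frac\gamma9+\frac\gamma8+n\max_x\mathbb E_x(1-te^{-Z})_+ .$$
So for some input, the one-query test that accepts when $Z>3\ell/4$ has $\alpha-t\beta\ge\gamma/(2n)$.

Apply Lemma 1(b) with parameter $m$ to obtain acceptance probabilities $\alpha'$ and $\beta'$. Then run the resulting test twice, and accept if both runs accept.

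If $\alpha'=1/8$, the final test accepts with probability $1/64$ under $\mathcal N$ and has strength at least $\ell$. This suffices by (A7).

Otherwise, $\alpha'-t\beta'\ge m\gamma/(4n)\ge\sqrt\gamma$. Since $t^2\ge\Gamma$, the final gain is
$$\alpha'^2-\Gamma\beta'^2\ge\alpha'^2-t^2\beta'^2\ge(\alpha'-t\beta')^2\ge\gamma .$$
In both cases, the test makes $4m=O(n/\sqrt\gamma)$ queries. ∎
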